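# Limit sets of the viscosity method for common zeros of monotone operators in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the viscosity algorithm of Eskandani and Raeisi, which uses products of resolvents to approximate the set $\Omega\neq\emptyset$ of common zeros of monotone operators and common fixed points of quasi-nonexpansive mappings. We work in an arbitrary Hadamard space, with countably many operators satisfying the range condition and a demiclosedness condition on the mappings. Errors of smaller order than the viscosity weights are allowed. The viscosity mapping $f$ need not be contractive or have any monotonicity property: it is continuous, bounded on bounded sets, and satisfies a metric form of Browder's condition $(S)_+$. Under control conditions weaker than the original ones, we prove that bounded orbits are relatively compact. Their limit sets are exactly the chain transitive sets of an evolution inequality determined by $\Omega$ and $f$. This gives a necessary and sufficient condition for the strong convergence of all bounded inexact orbits. The convergence theorems of Eskandani and Raeisi follow without reflexivity and for every contraction constant $k<1$. We also give an application to nonconvex minimization.

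**Keywords** Viscosity approximation · Hadamard space · Monotone operator · Chain transitive set

**Mathematics Subject Classification (2020)** 47H05 · 47H09 · 47J25 · 37B65

## 1 Introduction

The proximal point algorithm approximates a zero of a monotone operator by iterating its resolvents. In Hilbert spaces it converges weakly [25], but not always strongly [14]. Bačák [2] carried it over to convex functions on Hadamard spaces, and Khatibzadeh and Ranjbar [17] to monotone operators; see [10] for recent work. Strong convergence can be enforced by Moudafi's viscosity method [21], in which each iterate is moved slightly towards its image under a contraction $f$.

Eskandani and Raeisi [13] combined this method with a product of finitely many resolvents and a countable family of mappings. They proved strong convergence to the point $u$ of the common solution set $\Omega$ that satisfies
$$\langle\overrightarrow{uf(u)},\overrightarrow{qu}\rangle\ge 0\qquad\forall q\in\Omega. \tag{1}$$
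Their Theorem 3.3 treats nonexpansive mappings and requires a contraction constant $k<\frac12$. Their Theorem 3.4 treats quasi-nonexpansive mappings and allows $k<1$, but requires the space to be reflexive.

Other viscosity schemes in Hadamard spaces appear in [22, 24, 27]; the first two enlarge the class of mappings whose fixed points are sought. For nonexpansive families, Suzuki [26] and, in hyperbolic spaces, Kohlenbach and Pinto [18] reduced the viscosity method with a Meir–Keeler contraction to Halpern's method. In Hilbert spaces, the hybrid steepest descent method allows $I-f$ to be Lipschitz and strongly monotone [28] or, in finite dimension, paramonotone [23]. These are sufficient conditions for convergence, and they rest on contractivity of $f$ or monotonicity of $I-f$.

In this paper we determine the asymptotic behaviour of the algorithm of [13] in every Hadamard space, without either assumption. The mapping $f$ is continuous, bounded on bounded sets, and satisfies a condition (S) that holds for contractions, for condensing mappings, and automatically in proper spaces. We allow countably many operators and errors of order $o(\alpha_n)$, where $\alpha_n$ is the viscosity weight. Under the standing assumptions of Section 3, we prove that bounded orbits are relatively compact and that their limit sets are precisely the chain transitive sets of an evolution inequality on $\Omega$ (Theorem 3.4). For each individual problem, this yields a necessary and sufficient condition for all bounded orbits to converge (Theorem 3.5). The necessity part uses the errors; the sufficiency part also covers the exact algorithm. Both theorems of [13] follow from Corollary 3.7. Section 4 treats nonconvex minimization, and Section 5 shows that (S) cannot be dispensed with.

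The description of limit sets by chain transitivity comes from the theory of stochastic approximation [4–6]; see [20] for a related finite-dimensional scheme with a fixed point constraint. There, compactness of orbits is assumed or follows from boundedness. Here it is the main difficulty, because the weak limit argument of [13] fails without reflexivity (Example 5.1). We obtain compactness by maximizing an asymptotic radius over all subsequences and then going back a short time. The selection of indices at which a distance almost fails to decrease is in the spirit of Maingé [19].

## 2 Preliminaries and lemmas

Throughout, $(X,d)$ is an Hadamard space and $C\subset X$ is nonempty, closed and convex; see [3] for background. The point of the segment $[w,y]$ at distance $\alpha d(w,y)$ from $y$ is written $\alpha w\oplus(1-\alpha)y$. Distance functions are convex along segments, and
$$d^2(\alpha w\oplus(1-\alpha)y,q)\le\alpha d^2(w,q)+(1-\alpha)d^2(y,q)-\alpha(1-\alpha)d^2(w,y), \tag{2}$$
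$$d(\alpha w\oplus(1-\alpha)y,\ \alpha w'\oplus(1-\alpha)y)\le\alpha d(w,w'). \tag{3}$$
The quasilinearization of Berg and Nikolaev [8] is
$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big[d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big].$$
It is symmetric, changes sign when an arrow is reversed, and satisfies $\langle\overrightarrow{ab},\cdot\rangle+\langle\overrightarrow{bc},\cdot\rangle=\langle\overrightarrow{ac},\cdot\rangle$. The Cauchy–Schwarz inequality $|\langle\overrightarrow{ab},\overrightarrow{xy}\rangle|\le d(a,b)d(x,y)$ holds. In this notation, (2) reads
$$d^2(\alpha w\oplus(1-\alpha)y,q)\le d^2(y,q)+2\alpha\langle\overrightarrow{yw},\overrightarrow{qy}\rangle+\alpha^2d^2(y,w). \tag{4}$$

A bounded sequence $\{a_k\}$ *$\Delta$-converges* to $p$ if, along every subsequence, $p$ is the unique minimizer of $\limsup d(a_k,\cdot)$. In that case, any $\{b_k\}$ with $d(a_k,b_k)\to0$ also $\Delta$-converges to $p$. The *limit set* of a sequence is the set of its strong cluster points.

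**Lemma 2.1**

(i) [3] *Every bounded sequence has a $\Delta$-convergent subsequence. A closed convex set contains the $\Delta$-limits of its sequences.*

(ii) [12] *If $T:C\to C$ is nonexpansive, $\{a_k\}\subset C$ $\Delta$-converges to $p$, and $d(a_k,Ta_k)\to0$, then $Tp=p$.*

(iii) [15] *If $\{a_k\}$ $\Delta$-converges to $p$, then $\limsup_k\langle\overrightarrow{pb},\overrightarrow{pa_k}\rangle\le0$ for every $b\in X$.*

A mapping $T:C\to C$ is *quasi-nonexpansive* if its fixed point set $F(T)$ is nonempty and $d(Tx,q)\le d(x,q)$ for $x\in C$ and $q\in F(T)$. The set $F(T)$ is then closed and convex [11]. We use the following standard demiclosedness condition (cf. [1]).

**Definition 2.2** Mappings $T_n:C\to C$ satisfy *condition (Z)* if $p\in\bigcap_nF(T_n)$ whenever $n_k\to\infty$, $\{a_k\}\subset C$ $\Delta$-converges to $p$, and $d(a_k,T_{n_k}a_k)\to0$.

The dual $X^*$ of [16] consists of the symbols $[t\overrightarrow{ab}]$, $t\in\mathbb R$, acting by $\langle[t\overrightarrow{ab}],\overrightarrow{xy}\rangle=t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$. Symbols with the same action are identified, and $\mathbf 0=[\overrightarrow{aa}]$. An operator $A:X\rightrightarrows X^*$ with domain $D(A)$ is *monotone* if $\langle x^*,\overrightarrow{yx}\rangle\ge\langle y^*,\overrightarrow{yx}\rangle$ for all $x^*\in Ax$ and $y^*\in Ay$. Its resolvent is
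$$J^A_\lambda x=\{z:[\tfrac1\lambda\overrightarrow{zx}]\in Az\}.$$
The *range condition* means that this set is nonempty for all $x\in X$ and $\lambda>0$.

**Theorem 2.3** [17] (see also [13, Theorem 2.8 and Remark 1]) *Let $A$ be monotone and satisfy the range condition. Then $J^A_\lambda:X\to D(A)$ is single-valued and nonexpansive, $F(J^A_\lambda)=A^{-1}(\mathbf 0)$, and*
$$d^2(J^A_\lambda x,q)\le d^2(x,q)-d^2(x,J^A_\lambda x)\qquad(x\in X,\ q\in A^{-1}(\mathbf 0)).$$

The next estimate is classical in Hilbert spaces.

**Lemma 2.4** *For $A$ as above, $d(x,J^A_1x)\le d(x,J^A_\lambda x)/\min\{1,\lambda\}$.*

*Proof* Let $\lambda<\mu$, $a=d(x,J^A_\lambda x)$, $b=d(x,J^A_\mu x)$ and $c=d(J^A_\lambda x,J^A_\mu x)$. Monotonicity at the two resolvent points gives $\mu(b^2-a^2-c^2)\ge\lambda(b^2-a^2+c^2)$. Hence
$$(\mu-\lambda)(b^2-a^2)\ge(\mu+\lambda)c^2\ge(\mu+\lambda)(b-a)^2,$$
and so $a\le b\le(\mu/\lambda)a$. Now let one of the two parameters equal $1$. □

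**Definition 2.5** A mapping $f:C\to C$ satisfies *condition (S) on* $\Omega\subset C$ if $a_k\to p$ whenever $\{a_k\}\subset C$ $\Delta$-converges to $p\in\Omega$ and
$$\liminf_{k\to\infty}\langle\overrightarrow{a_kf(a_k)},\overrightarrow{pa_k}\rangle\ge0 .$$

In a Hilbert space this is Browder's condition $(S)_+$ for $I-f$ [9], imposed only at points of $\Omega$.

**Lemma 2.6** *Let $\{a_k\}$ $\Delta$-converge to $p$, and let $\liminf_k\langle\overrightarrow{a_kb_k},\overrightarrow{pa_k}\rangle\ge0$. Then*
$$\limsup_{k\to\infty}\big[d^2(a_k,p)-\langle\overrightarrow{bb_k},\overrightarrow{pa_k}\rangle\big]\le0\qquad\forall b\in X. \tag{5}$$
*If $\{b_k\}$ is relatively compact, then $a_k\to p$.*

*Proof* The bracket equals $\langle\overrightarrow{pb},\overrightarrow{pa_k}\rangle-\langle\overrightarrow{a_kb_k},\overrightarrow{pa_k}\rangle$, so (5) follows from Lemma 2.1(iii). If $\{b_k\}$ is relatively compact, every subsequence has a further subsequence along which $b_k$ tends to some $b$. Along it, (5) gives $a_k\to p$. □

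For a bounded set $E$, let $\chi(E)$ be the infimum of those $r$ for which finitely many balls of radius $r$ cover $E$. The mapping $f$ is *condensing* if it is bounded on bounded sets and $\chi(f(E))<\chi(E)$ whenever $\chi(E)>0$. This includes every $f$ that maps bounded sets to relatively compact sets, and hence every continuous $f$ when $X$ is proper.

**Lemma 2.7** *The mapping $f$ satisfies (S) on $C$ in each of the following cases:*

(i) *there is $k<1$ with $\langle\overrightarrow{f(x)f(y)},\overrightarrow{xy}\rangle\le kd^2(x,y)$ for all $x,y\in C$;*

(ii) *$f$ is condensing.*

*Proof* Let $\{a_j\}$ and $p$ be as in Definition 2.5, and put $b_j=f(a_j)$. In case (i), apply (5) with $b=f(p)$.

In case (ii), suppose that $d(a_j,p)\to r>0$ along a subsequence. This subsequence has no strong cluster point, since such a point would equal $p$. Thus $0<\chi(\{a_j\})\le r$. Consequently, $b_j$ lies in one ball of radius $r'<r$ for infinitely many $j$. Taking its centre as $b$ in (5), we get $r^2\le r'r$, a contradiction. □

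In the rest of this section, $\Omega\subset C$ is nonempty, closed and convex, and $f:C\to C$ is continuous. Part (i) of the next definition is modelled on Bénilan's integral solutions [7], and part (ii) follows [6].

**Definition 2.8** (i) A continuous curve $\xi$ in $\Omega$ is *driven by* a continuous curve $w$ in $X$, defined on the same interval, if
$$d^2(\xi(t),q)-d^2(\xi(s),q)\le2\int_s^t\langle\overrightarrow{\xi(\tau)w(\tau)},\overrightarrow{q\xi(\tau)}\rangle\,d\tau\qquad(q\in\Omega,\ s\le t). \tag{6}$$
It is a *trajectory* if it is driven by $f\circ\xi$.

(ii) A nonempty compact set $\Lambda\subset\Omega$ is *chain transitive* if, for all $a,b\in\Lambda$ and $\varepsilon,L>0$, there are trajectories $\xi_i:[0,L_i]\to\Lambda$, $i=1,\dots,m$, with $m\ge1$ and $L_i\ge L$, such that
$$d(a,\xi_1(0))\le\varepsilon,\qquad d(\xi_i(L_i),\xi_{i+1}(0))\le\varepsilon\quad(i<m),\qquad d(\xi_m(L_m),b)\le\varepsilon .$$
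We call this an *$(\varepsilon,L)$-chain* from $a$ to $b$.

In a Hilbert space, (6) is the integrated form of $\xi'\in w-\xi-N_\Omega(\xi)$, where $N_\Omega$ is the normal cone. Let $\mathrm{VI}(\Omega,f)$ be the set of solutions $u\in\Omega$ of (1). A constant curve $u$ is a trajectory exactly when $u\in\mathrm{VI}(\Omega,f)$. Chain transitive sets are connected, because a chain with small $\varepsilon$ cannot pass between two disjoint compact parts.

**Lemma 2.9** (i) *The trajectories lying in a compact set $\Lambda\subset\Omega$ have a common Lipschitz constant. Those defined on $[0,1]$ form a compact set in the uniform metric.*

(ii) *If $\xi$ is driven by $v$ and $\eta$ is driven by $w$, then for $s\le t$,*
$$d^2(\xi(t),\eta(t))-d^2(\xi(s),\eta(s))\le2\int_s^t\big[\langle\overrightarrow{vw},\overrightarrow{\xi\eta}\rangle-d^2(\xi,\eta)\big]\,d\tau. \tag{7}$$

(iii) *Two bounded curves defined on $\mathbb R$ and driven by the same curve coincide.*

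*Proof* (i) Put $c=\max_{x\in\Lambda}d(x,f(x))$ and $\sigma=\max_{[s,t]}d(\xi(\cdot),\xi(s))$. Inequality (6) with $q=\xi(s)$ gives $\sigma^2\le2c(t-s)\sigma$. So $\xi$ is $2c$-Lipschitz. Since (6) passes to uniform limits, the Arzelà–Ascoli theorem gives compactness.

(ii) Apply (6) on $[\tau,\tau+h]$ to $\xi$ with $q=\eta(\tau+h)$, and to $\eta$ with $q=\xi(\tau)$. Add, divide by $h$, and let $h\downarrow0$. This shows that the upper right derivative of $d^2(\xi,\eta)$ at $\tau$ is at most
$$2\langle\overrightarrow{\xi v},\overrightarrow{\eta\xi}\rangle+2\langle\overrightarrow{\eta w},\overrightarrow{\xi\eta}\rangle=2\langle\overrightarrow{vw},\overrightarrow{\xi\eta}\rangle-2d^2(\xi,\eta).$$
Both $d^2(\xi,\eta)$ and this bound are continuous in $\tau$, so (7) follows.

(iii) By (7) with $v=w$, the function $\phi=d^2(\xi,\eta)$ is nonincreasing, and $\phi(s)\ge(1+2(t-s))\phi(t)$. Let $s\to-\infty$. □

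## 3 Main results

We first prove that bounded orbits are relatively compact. We then identify their limit sets, and finally derive the convergence theorems. The following assumptions are in force throughout Sections 3 and 4.

- **(A1)** The index set $\mathcal I$ is $\{1,\dots,N\}$ or $\mathbb N$. The operators $A_i:X\rightrightarrows X^*$, $i\in\mathcal I$, are monotone and satisfy the range condition. The numbers $N_n\in\mathcal I$ tend to $\sup\mathcal I$, and $D(A_{N_n})\subset C$.
- **(A2)** The mappings $T_n:C\to C$ are quasi-nonexpansive and satisfy (Z), and
$$\Omega=\bigcap_nF(T_n)\cap\bigcap_{i\in\mathcal I}A_i^{-1}(\mathbf 0)\ne\emptyset .$$
- **(A3)** The parameters $\alpha_n,\beta_n\in(0,1)$ and $\lambda_n^i>0$ satisfy $\sum_n\alpha_n=\infty$ and
$$\frac{\alpha_n}{\beta_n}\to0,\qquad\frac{N_n\alpha_n}{1-\beta_n}\to0,\qquad\frac{\alpha_n}{(1-\beta_n)(\lambda_n^i)^2}\to0\quad\text{for each }i\in\mathcal I .$$

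Thus $\Omega$ is closed and convex, and $\alpha_n\to0$. We consider sequences $\{x_n\},\{w_n\}\subset C$ such that
$$\begin{cases}z_n=J^{A_{N_n}}_{\lambda_n^{N_n}}\circ\dots\circ J^{A_1}_{\lambda_n^1}x_n,\\ y_n=\beta_nx_n\oplus(1-\beta_n)T_nz_n,\\ d\big(x_{n+1},\ \alpha_nw_n\oplus(1-\alpha_n)y_n\big)=o(\alpha_n).\end{cases} \tag{8}$$
Given $f:C\to C$, an *orbit* is a sequence $\{x_n\}$ satisfying (8) with $w_n=f(y_n)$. It is *exact* if the distance in the last line is always zero.

### 3.1 Compactness of bounded orbits

Let $z_n^0=x_n$ and $z_n^i=J^{A_i}_{\lambda_n^i}z_n^{i-1}$, and put
$$\ell_n=(1-\beta_n)\sum_{i=1}^{N_n}d^2(z_n^{i-1},z_n^i)+\beta_n(1-\beta_n)d^2(x_n,T_nz_n).$$

**Lemma 3.1** (i) *For every $q\in\Omega$, we have $d^2(y_n,q)\le d^2(x_n,q)-\ell_n$.*

(ii) *If $n_k\to\infty$ and $\{\ell_{n_k}/\alpha_{n_k}\}$ is bounded, then $d(x_{n_k},y_{n_k})\to0$, and the $\Delta$-limit of every $\Delta$-convergent subsequence of $\{x_{n_k}\}$ lies in $\Omega$.*

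*Proof* (i) By Theorem 2.3,
$$d^2(T_nz_n,q)\le d^2(z_n,q)\le d^2(x_n,q)-\sum_{i=1}^{N_n}d^2(z_n^{i-1},z_n^i).$$
Now apply (2) to $y_n$.

(ii) Along $n=n_k$, assumption (A3) gives
$$\max_{i\le N_n}d^2(x_n,z_n^i)\le\frac{N_n\ell_n}{1-\beta_n}\to0,\qquad d^2(x_n,T_nz_n)\le\frac{\ell_n}{\beta_n}+\frac{\ell_n}{1-\beta_n}\to0 .$$
Hence $d(x_n,y_n)\to0$ and $d(z_n,T_nz_n)\to0$. For fixed $i\in\mathcal I$ we have $i\le N_n$ eventually, and Lemma 2.4 yields
$$d^2(z_n^{i-1},J_1^{A_i}z_n^{i-1})\le\frac{\ell_n}{(1-\beta_n)\min\{1,\lambda_n^i\}^2}\to0 .$$
The assertion follows from (Z), Lemma 2.1(ii) and Theorem 2.3. □

Suppose now that $\{x_n\}$ and $\{w_n\}$ are bounded. Then so is $\{y_n\}$, and there is $M$ with $d(x_{n+1},y_n)\le M\alpha_n$ for all $n$. Put $t_n=\sum_{i<n}\alpha_i$. Lemma 3.1(i) gives
$$d(x_n,q)\le d(x_m,q)+M(t_n-t_m)\qquad(q\in\Omega,\ m\le n). \tag{9}$$
Together with (4), it also gives
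$$d^2(x_{n+1},q)-d^2(x_n,q)\le-\ell_n+2\alpha_n\langle\overrightarrow{y_nw_n},\overrightarrow{qy_n}\rangle+\alpha_n\varepsilon_n . \tag{10}$$
Here $\varepsilon_n\to0$, and one such sequence serves all $q$ in a given bounded subset of $\Omega$.

**Proposition 3.2** *Let $\{x_n\}$ and $\{w_n\}$ be bounded and satisfy (8). Assume the following.*

(S′) *If $n_k\to\infty$, $\{y_{n_k}\}$ $\Delta$-converges to $p\in\Omega$, and $\liminf_k\langle\overrightarrow{y_{n_k}w_{n_k}},\overrightarrow{py_{n_k}}\rangle\ge0$, then $y_{n_k}\to p$.*

*Then $\{x_n\}$ is relatively compact, and its limit set lies in $\Omega$.*

*Proof* Let $K$ be the closed convex hull of $\{x_n\}$ and one point of $\Omega$. It is bounded. It is also separable, being the closure of a countable set obtained by repeatedly adding midpoints. Put $\Omega_0=\Omega\cap K$, and let $\{p_s\}$ be dense in $\Omega_0$.

Call $h:\Omega_0\to[0,\infty)$ a *profile* if it is the pointwise limit of $d(x_{n_j},\cdot)$ for some $n_j\to\infty$. These functions are uniformly bounded and $1$-Lipschitz. By a diagonal argument, every sequence $n_j\to\infty$ has a subsequence that generates a profile. By (2),
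$$h^2(\tfrac12q\oplus\tfrac12q')\le\tfrac12h^2(q)+\tfrac12h^2(q')-\tfrac14d^2(q,q').$$
Hence each profile has a unique minimizer, to which all its minimizing sequences converge. Let
$$R=\sup\{\min h:h\text{ is a profile}\}.$$
It suffices to show that $R=0$. Every profile then vanishes at a point of $\Omega_0$, and any sequence generating it converges to that point.

*Step 1. The supremum is attained.* Choose profiles $h_k$ with $\min h_k\to R$. Choose $n_k\ge k$ such that $|d(x_{n_k},p_s)-h_k(p_s)|\le1/k$ for $s\le k$. A subsequence of $\{n_k\}$ generates a profile $h$ with $h(p_s)\ge R$ for all $s$. Thus $\min h=R$. Denote this subsequence by $\{n_j\}$, and let $p$ be the minimizer of $h$.

*Step 2. Going back in time.* Fix $k\ge1$. For large $j$, let $m_j$ be the largest index with $t_{n_j}-t_{m_j}\ge1/k$. Then $m_j\to\infty$ and $t_{n_j}-t_{m_j}\to1/k$. A subsequence of $\{m_j\}$ generates a profile. Let $q_k$ be its minimizer. The value of this profile at $q_k$ is at most $R$, so (9) gives
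$$R\le h(q_k)\le R+M/k. \tag{11}$$
Choose $j=j(k)\ge k$ in this subsequence so large that $m=m_j$ and $n=n_j$ satisfy
$$m\ge k,\quad\tfrac1k\le t_n-t_m\le\tfrac2k,\quad d^2(x_m,q_k)\le R^2+k^{-2},\quad d^2(x_n,q_k)\ge R^2-k^{-2}. \tag{12}$$
Then
$$\sum_{i=m}^{n-1}\big[d^2(x_{i+1},q_k)-d^2(x_i,q_k)\big]\ge-\frac2{k^2}\ge-\frac2k\sum_{i=m}^{n-1}\alpha_i .$$
So for some $i=i_k\in[m,n)$, the $i$th summand is at least $-2\alpha_i/k$. For this index, (10) yields
$$0\le\frac{\ell_i}{\alpha_i}\le2\langle\overrightarrow{y_iw_i},\overrightarrow{q_ky_i}\rangle+\varepsilon_i+\frac2k . \tag{13}$$

*Step 3. Passage to the limit.* Let $k\to\infty$. By (11), $\{q_k\}$ is a minimizing sequence for $h$, so $q_k\to p$. The right side of (13) is bounded, so Lemma 3.1(ii) applies to $\{i_k\}$. Moreover, (13) and the Cauchy–Schwarz inequality give
$$\liminf_{k\to\infty}\langle\overrightarrow{y_{i_k}w_{i_k}},\overrightarrow{py_{i_k}}\rangle\ge0. \tag{14}$$
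Apply (9) from $m$ to $i_k$ and from $i_k$ to $n$. In view of (12), we obtain
$$\limsup_{k\to\infty}d(x_{i_k},p)\le R,\qquad\liminf_{k\to\infty}d(x_{i_k},q)\ge h(q)\quad(q\in\Omega_0). \tag{15}$$

Pass to a subsequence along which $\{x_{i_k}\}$ $\Delta$-converges to some $p'$. By Lemmas 2.1(i) and 3.1(ii), $p'\in\Omega_0$. By (15) and the definition of the $\Delta$-limit,
$$h(p')\le\limsup_kd(x_{i_k},p')\le\limsup_kd(x_{i_k},p)\le R .$$
Therefore $p'=p$. Since $d(x_{i_k},y_{i_k})\to0$, the sequence $\{y_{i_k}\}$ also $\Delta$-converges to $p$. By (14) and (S′), $y_{i_k}\to p$, and hence $x_{i_k}\to p$. Now (15) gives $R=h(p)=0$. □

### 3.2 Limit sets

For $t\in[t_n,t_{n+1})$, put $x(t)=x_n$, $y(t)=y_n$ and $w(t)=w_n$. In this subsection, convergence of curves means uniform convergence on compact intervals of $\mathbb R$.

We use the following form of the Arzelà–Ascoli theorem. Suppose that $\gamma:[0,\infty)\to X$ has relatively compact range and that
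$$d(\gamma(s),\gamma(t))\le c(t-s)+o(1)\qquad(s\to\infty), \tag{16}$$
uniformly when $t-s\ge0$ stays bounded. Then every sequence $s_j\to\infty$ has a subsequence along which $\gamma(s_j+\cdot)$ converges to a $c$-Lipschitz curve on $\mathbb R$. Indeed, it suffices to arrange convergence at the rational points.

**Proposition 3.3** *Under the assumptions of Proposition 3.2, let $\Lambda$ be the limit set of $\{x_n\}$. Every sequence $s_j\to\infty$ has a subsequence along which $x(s_j+\cdot)$ and $y(s_j+\cdot)$ converge to the same Lipschitz curve $\eta:\mathbb R\to\Lambda$. If $w(s_j+\cdot)$ converges along this subsequence to a continuous curve $\bar w$, then $\eta$ is driven by $\bar w$.*

*Proof* By Proposition 3.2, $d(x_n,\Omega)\to0$. Take for $q$ the point of $\Omega$ nearest to $x_m$ in Lemma 3.1(i) and in (9). This gives
$$d(x_m,y_m)\le2d(x_m,\Omega),\qquad d(x_m,x_n)\le2d(x_m,\Omega)+M(t_n-t_m)\quad(m\le n).$$
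Thus $x(\cdot)$ satisfies (16), and the first assertion follows.

Fix $q\in\Omega$ and $s<t$. Summing (10) and using $\alpha_n\to0$, we get
$$d^2(x(s_j+t),q)-d^2(x(s_j+s),q)\le2\int_{s_j+s}^{s_j+t}\langle\overrightarrow{y(\tau)w(\tau)},\overrightarrow{qy(\tau)}\rangle\,d\tau+o(1).$$
Letting $j\to\infty$ gives (6) for $\eta$ and $\bar w$. □

We can now prove the main theorem.

**Theorem 3.4** *Assume (A1)–(A3). Let $f:C\to C$ be continuous, be bounded on bounded sets, and satisfy (S) on $\Omega$.*

(a) *Every bounded orbit is relatively compact. Its limit set $\Lambda$ is a chain transitive subset of $\Omega$, and through each point of $\Lambda$ there passes a trajectory $\mathbb R\to\Lambda$.*

(b) *Conversely, for every chain transitive set $\Lambda\subset\Omega$ and every $x_1\in C$, there is a bounded, possibly inexact, orbit that starts at $x_1$ and has limit set $\Lambda$.*

*Proof* We shall use a consequence of continuity: if $a_k$ ranges in a compact subset of $C$, $b_k\in C$, and $d(a_k,b_k)\to0$, then $d(f(a_k),f(b_k))\to0$.

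(a) The sequence $w_n=f(y_n)$ is bounded, and (S) implies (S′). By Proposition 3.2, the orbit is relatively compact and $\Lambda\subset\Omega$. In Proposition 3.3 we have $\bar w=f\circ\eta$, so each limit curve $\eta$ is a trajectory in $\Lambda$. If $x_{n_j}\to a$, the choice $s_j=t_{n_j}$ gives one with $\eta(0)=a$.

Fix $a,b\in\Lambda$ and $\varepsilon,L>0$. For every sufficiently large $s$, there is a trajectory $\xi:[0,2L]\to\Lambda$ with
$$d(x(s+t),\xi(t))\le\varepsilon/2\qquad(0\le t\le2L). \tag{17}$$
Otherwise, a sequence of exceptional times $s_j\to\infty$ would contradict what has just been shown.

Choose a large $s'$ and $s''\ge s'+L$ with $d(x(s'),a)\le\varepsilon/2$ and $d(x(s''),b)\le\varepsilon/2$. Divide $[s',s'']$ into intervals with lengths in $[L,2L]$. Apply (17) at each left endpoint, and restrict the trajectory to the length of that interval. The resulting trajectories form an $(\varepsilon,L)$-chain from $a$ to $b$.

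(b) Choose $\{a_k\}\subset\Lambda$ with limit set $\Lambda$, and for each $k$ a $(1/k,1)$-chain from $a_k$ to $a_{k+1}$. Concatenate all their trajectories to obtain a right-continuous map $\xi:[0,\infty)\to\Lambda$. Its jumps are at least one unit of time apart, and their sizes tend to zero. By Lemma 2.9(i), $\xi$ satisfies (16). Since $t_{n+1}-t_n\to0$, the limit set of $\{\xi(t_n)\}$ is $\Lambda$.

Every limit of shifts $\xi(s_j+\cdot)$, with $s_j\to\infty$, is a trajectory. To see this, add (6) over the pieces that meet a given shifted interval. Their number is bounded, so the jumps contribute $o(1)$.

Put $w_n=f(\xi(t_n))$. Starting from $x_1$, define $z_n$ and $y_n$ as in (8), and let
$$x_{n+1}=\alpha_nw_n\oplus(1-\alpha_n)y_n .$$
The sequence $\{w_n\}$ lies in the compact set $f(\Lambda)$, so (S′) holds by Lemma 2.6. For $q\in\Omega$ we have
$$d(x_{n+1},q)\le\alpha_nd(w_n,q)+(1-\alpha_n)d(x_n,q),$$
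so $\{x_n\}$ is bounded. Thus Propositions 3.2 and 3.3 apply.

We claim that $d(x_n,\xi(t_n))\to0$. Given $n_j\to\infty$, put $s_j=t_{n_j}$. After passing to a subsequence, $\xi(s_j+\cdot)$ converges to a trajectory $\bar\xi$, and $x(s_j+\cdot)$ converges to a curve $\eta$. Since $\alpha_n\to0$, the curves $w(s_j+\cdot)$ converge to $f\circ\bar\xi$. So $\eta$ and $\bar\xi$ are bounded curves on $\mathbb R$, both driven by $f\circ\bar\xi$. Lemma 2.9(iii) gives $\eta(0)=\bar\xi(0)$, which proves the claim. In particular, $\{x_n\}$ has limit set $\Lambda$.

Finally, $\xi(t_n)\in\Omega$, so $d(y_n,\xi(t_n))\le d(x_n,\xi(t_n))\to0$. Hence $d(f(y_n),w_n)\to0$. By (3),
$$d\big(x_{n+1},\alpha_nf(y_n)\oplus(1-\alpha_n)y_n\big)\le\alpha_nd(w_n,f(y_n))=o(\alpha_n).$$
Therefore $\{x_n\}$ is an orbit. □

### 3.3 Strong convergence

**Theorem 3.5** *Under the assumptions of Theorem 3.4, all bounded orbits, exact and inexact, converge strongly if and only if every chain transitive subset of $\Omega$ is a single point. The strong limits of orbits are exactly the points of $\mathrm{VI}(\Omega,f)$.*

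*Proof* A relatively compact sequence converges if and only if its limit set is a single point. The set $\{u\}$ is chain transitive if and only if the constant curve $u$ is a trajectory, that is, $u\in\mathrm{VI}(\Omega,f)$. Apply Theorem 3.4. □

The criterion involves only $\Omega$ and the restriction of $f$ to $\Omega$. It does not depend on the operators and mappings that describe $\Omega$, or on the parameters in (A3).

**Corollary 3.6** *In addition to the assumptions of Theorem 3.4, suppose that*
$$\langle\overrightarrow{f(x)f(y)},\overrightarrow{xy}\rangle<d^2(x,y)\qquad\text{for all distinct }x,y\in\Omega .$$
*Then every bounded orbit converges strongly, and its limit is the only solution of (1) in $\Omega$.*

*Proof* Let $\Lambda$ be the limit set, and let $a,b\in\Lambda$ realize its diameter. Take trajectories $\xi,\eta:\mathbb R\to\Lambda$ with $\xi(0)=a$ and $\eta(0)=b$. If $a\ne b$, the integrand in (7) is negative on some interval $[-\delta,0]$. Then $d(\xi(-\delta),\eta(-\delta))>d(a,b)$, which is impossible. So the orbit converges, and its limit solves (1). Uniqueness follows by applying (7) to two constant trajectories. □

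**Corollary 3.7** *Assume (A1)–(A3). Let $f:C\to C$ be Lipschitz, and suppose that for some $k\in[0,1)$,*
$$\langle\overrightarrow{f(x)f(y)},\overrightarrow{xy}\rangle\le kd^2(x,y)\qquad(x,y\in C).$$
*This holds, in particular, for every $k$-contraction. Then (1) has a unique solution $u\in\Omega$, and every orbit converges strongly to $u$.*

*Proof* By Lemma 2.7 and Corollary 3.6, we only need to show that orbits are bounded. Fix $q\in\Omega$. Let $L$ be a Lipschitz constant of $f$, and put $c=d(q,f(q))$ and $r_n=d(y_n,q)$. Then
$$\langle\overrightarrow{y_nf(y_n)},\overrightarrow{qy_n}\rangle\le-(1-k)r_n^2+cr_n,\qquad d(y_n,f(y_n))\le(1+L)r_n+c .$$
Let $n$ be so large that $\alpha_n(2+L)^2\le(1-k)/2$ and the error in (8) is at most $\alpha_n$. If $r_n\ge(4c+2)/(1-k)$, then (4) gives
$$d(x_{n+1},q)\le r_n\sqrt{1-(1-k)\alpha_n}+\alpha_n\le r_n\le d(x_n,q).$$
Otherwise, $x_{n+1}$ lies in a bounded set that does not depend on $n$. Hence the orbit is bounded. □

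*Remark 1* Corollary 3.7 contains Theorems 3.3 and 3.4 of [13], where we take $x_1\in C$ so that $f(y_1)$ is defined. There $N_n=N$, and the conditions $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\liminf\beta_n(1-\beta_n)>0$ and $\liminf\lambda_n^i>0$ imply (A3).

In [13, Theorem 3.3], every step uses the same nonexpansive mapping, whose fixed points are the common fixed points of the given family [13, Lemma 2.1]. So (Z) follows from Lemma 2.1(ii).

In [13, Theorem 3.4], the mappings $T_n$ converge uniformly on bounded sets to a mapping $T$, and $\Delta$-limits of approximate fixed point sequences of $T$ are assumed to lie in $F(T)=\bigcap_nF(T_n)$. This again gives (Z). Neither reflexivity nor $k<\frac12$ is needed.

## 4 Application

We apply Theorem 3.4 to the minimization of a possibly nonconvex function over $\Omega$. Call a locally Lipschitz function $V:\Omega\to\mathbb R$ a *potential* for $f$ if, for each $x\in\Omega$,
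$$V(y)\le V(x)-\langle\overrightarrow{xf(x)},\overrightarrow{xy}\rangle+o(d(x,y))\qquad(y\to x,\ y\in\Omega). \tag{18}$$
For example, a $C^1$ function $V$ on a Hilbert space is a potential for $f=I-\nabla V$. In that case $\mathrm{VI}(\Omega,f)$ is the set of stationary points of $V$ on $\Omega$. The second part of the next proof adapts the Lyapunov argument of [4, Proposition 6.4].

**Theorem 4.1** *Under the assumptions of Theorem 3.4, let $V$ be a potential for $f$. If $V(\mathrm{VI}(\Omega,f))$ has empty interior, then the limit set of every bounded orbit lies in $\mathrm{VI}(\Omega,f)$. If $\mathrm{VI}(\Omega,f)$ is at most countable, then every bounded orbit converges strongly to one of its points.*

*Proof* Let $\Lambda$ be the limit set, and let $\xi$ be a trajectory in $\Lambda$. Both $\xi$ and $V\circ\xi$ are Lipschitz. Suppose that $V\circ\xi$ is differentiable at $t$, and put $x=\xi(t)$. Use (6) with $q=x$, then the Cauchy–Schwarz inequality and the continuity of $f$, and finally (18). As $h\downarrow0$, we get
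$$\begin{aligned}d^2(\xi(t+h),x)&\le2\int_t^{t+h}\langle\overrightarrow{xf(x)},\overrightarrow{x\xi(\tau)}\rangle\,d\tau+o(h^2)\\&\le2\int_t^{t+h}\big[V(x)-V(\xi(\tau))\big]\,d\tau+o(h^2)\\&=-h^2(V\circ\xi)'(t)+o(h^2).\end{aligned}$$
Thus $V\circ\xi$ is nonincreasing. If it is constant, then $d(\xi(t+h),\xi(t))=o(h)$ at every interior point $t$. In that case $\xi$ is constant, with value in $\mathrm{VI}(\Omega,f)$.

Suppose that $V(a)<V(b)$ for some $a,b\in\Lambda$. Choose $c\in(V(a),V(b))$ outside $V(\mathrm{VI}(\Omega,f))$. By the preceding paragraph, every trajectory $\xi:[0,1]\to\Lambda$ with $V(\xi(0))\le c$ satisfies $V(\xi(1))<c$. By Lemma 2.9(i), there is $c'\in[V(a),c)$ such that $V(\xi(1))\le c'$ for all these trajectories.

Choose $\varepsilon>0$ so that $|V(x)-V(y)|\le c-c'$ whenever $x,y\in\Lambda$ and $d(x,y)\le\varepsilon$. By induction, each trajectory in an $(\varepsilon,1)$-chain from $a$ to $b$ starts in $\{V\le c\}$ and ends in $\{V\le c'\}$. Hence $V(b)\le c$, a contradiction.

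So $V$ is constant on $\Lambda$. Each point of $\Lambda$ lies on a trajectory in $\Lambda$, and therefore $\Lambda\subset\mathrm{VI}(\Omega,f)$. If $\mathrm{VI}(\Omega,f)$ is at most countable, then its image under $V$ has empty interior, and the connected set $\Lambda$ is a single point. □

Let $\rho\ge0$. A function $\varphi:X\to(-\infty,+\infty]$ is *$\rho$-weakly convex* if
$$\varphi(tx\oplus(1-t)y)\le t\varphi(x)+(1-t)\varphi(y)+\tfrac\rho2t(1-t)d^2(x,y)\qquad(0<t<1).$$

**Corollary 4.2** *Assume (A1)–(A3) with $C=X$. Let $\varphi$ be proper, lower semicontinuous, bounded below and $\rho$-weakly convex, and suppose that bounded subsets of its sublevel sets are relatively compact. For $\mu>0$ with $\mu\rho<1$, put*
$$f(x)=\operatorname*{argmin}_{w\in X}\big[\mu\varphi(w)+\tfrac12d^2(x,w)\big].$$
*If $\mathrm{VI}(\Omega,f)$ is at most countable, then every bounded orbit converges strongly to one of its points.*

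*Proof* The function in brackets is lower semicontinuous, bounded below and, by (2), strongly convex with modulus $1-\mu\rho$. It therefore has a unique minimizer $f(x)$. Its value at $w$ exceeds its minimum $V(x)$ by at least $\frac{1-\mu\rho}2d^2(w,f(x))$. Adding two such inequalities gives
$$(1-\mu\rho)d^2(f(x),f(y))\le\langle\overrightarrow{f(x)f(y)},\overrightarrow{xy}\rangle,$$
so $f$ is Lipschitz. It maps each bounded set into a bounded part of a sublevel set of $\varphi$. Hence (S) holds by Lemma 2.7(ii). Finally,
$$V(y)-V(x)\le\tfrac12d^2(y,f(x))-\tfrac12d^2(x,f(x))=-\langle\overrightarrow{xf(x)},\overrightarrow{xy}\rangle+\tfrac12d^2(x,y).$$
So $V$ is locally Lipschitz and is a potential for $f$. Apply Theorem 4.1. □

Here $V/\mu$ is the Moreau envelope of $\varphi$, and (1) is the first-order condition for minimizing it over $\Omega$.

## 5 Examples

The first example shows why the proof of [13, Theorem 3.4] does not extend to general Hadamard spaces. That proof uses $\limsup_n\langle\overrightarrow{wu},\overrightarrow{a_nu}\rangle\le0$, where $u$ is the point of $\Omega$ nearest to $w$ and $\{a_n\}$ tends weakly to a point of $\Omega$. This inequality is false for $\Delta$-convergence.

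*Example 5.1* Let $Y$ be the tree formed by rays $R_0,R_1,\dots$ issuing from a point $o$, and let $e_n\in R_n$ be at distance $1$ from $o$. In $X=Y\times\mathbb R$, put
$$p=(o,0),\qquad u=(e_0,1),\qquad w=(o,2),\qquad a_n=(e_n,0),\qquad\Omega=[p,u].$$
Then $\{a_n\}$ $\Delta$-converges to $p\in\Omega$, and $u$ is the point of $\Omega$ nearest to $w$. However,
$$\langle\overrightarrow{wu},\overrightarrow{a_nu}\rangle=\tfrac12(2+5-5)=1\qquad(n\ge1).$$

The second example shows that uniqueness of the solution of (1) does not imply convergence.

*Example 5.2* Let $X=C$ be a real Hilbert space containing the plane $\mathbb C$. Take any data satisfying (A1)–(A3) for which $\Omega$ is the closed unit disc of $\mathbb C$. For $a\in\mathbb C$, let $f=aP_\Omega$, where $P_\Omega$ is the metric projection. Since $f$ has compact range, (S) holds and all orbits are bounded.

If $\operatorname{Re}a<1$, all orbits converge to $0$ by Corollary 3.6, however large $|a|$ may be.

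If $\operatorname{Re}a\ge1$, each curve $\xi(t)=e^{i(\theta+t\operatorname{Im}a)}$ is a trajectory, because
$$\langle\xi'-(a-1)\xi,\xi-q\rangle=(1-\operatorname{Re}a)\langle\xi,\xi-q\rangle\le0\qquad(q\in\Omega).$$
So the unit circle is chain transitive. By Theorem 3.4(b), it is the limit set of an orbit. Yet $0$ is the only solution of (1) when $\operatorname{Im}a\ne0$.

The last example shows that, for self-mappings of a Hilbert space that are uniformly continuous on bounded sets, (S) is necessary if Theorem 3.4(a) is to hold for all data.

*Example 5.3* Let $X=C=H$ be a Hilbert space. Let $f$ be uniformly continuous on bounded sets and violate (S) at a point $p$. After a translation, assume $p=0$. Take $N=1$, $A_1=0$, $\lambda_n^1=1$, $\beta_n=\frac12$, and any $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. We construct nonexpansive mappings $T_n$ satisfying (Z), with $\Omega=\{0\}$, and a bounded orbit with no convergent subsequence.

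Put $G=f-I$. There is a weakly null sequence $\{a_j\}$ with $\|a_j\|\to r>0$ and $\liminf_j\langle Ga_j,a_j\rangle\ge0$. Passing to a subsequence, we may assume that the vectors $e_j=a_j/\|a_j\|$ satisfy $\langle e_j,e_{j+1}\rangle\ge-\frac12$. Let
$$M=\sup_{\|y\|\le r}\|Gy\|,\qquad\delta_j=(r\pi^2/2+M)/j .$$
By uniform continuity, there are $\sigma_j\ge0$ with $\sigma_j\to0$ such that
$$\langle G(\rho e_{j+1}),e_{j+1}\rangle\ge-\sigma_j\qquad(\max\{0,r-\delta_j\}\le\rho\le r).$$

For unit vectors $v_n$ and numbers $\theta_n\ge0$ chosen below, let $T_n=2P_{[0,rv_n]}-I$. This mapping is nonexpansive. Moreover $y_n=\rho_nv_n$, where $\rho_n$ is the point of $[0,r]$ nearest to $\langle x_n,v_n\rangle$. Set
$$x_1=re_1,\qquad x_{n+1}=y_n+\alpha_nGy_n+\alpha_n\theta_nv_n .$$
Stage $j$ begins at an index $n$ with $v_n=e_j$, $\rho_n=r$, and $\alpha_i\le j^{-2}$ for all $i\ge n$. Stage $1$ begins at $n=1$. Each stage has two parts.

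1. Move $v_i$ from $e_j$ to $e_{j+1}$ in $j$ equal steps along the shorter great circle arc, with $\theta_i=0$. At each step,
$$\rho_{i+1}\ge\rho_i\cos(\pi/j)-M\alpha_i\ge\rho_i-\delta_j/j .$$
Hence $\rho_i\ge r-\delta_j$ throughout.
2. Keep $v_i=e_{j+1}$ and take $\theta_i=\sigma_j+1/j$. Then $\rho_{i+1}\ge\min\{r,\rho_i+\alpha_i/j\}$. Since $\sum\alpha_i=\infty$, the value $r$ is reached and retained. Continue until stage $j+1$ can begin.

Since $\theta_n\to0$, the sequence $\{x_n\}$ is an orbit. In stage $j$, each $v_n$ is the normalization of a convex combination of $e_j$ and $e_{j+1}$ whose norm is at least $\frac12$. So $\{v_n\}$ is weakly null. As $\|x-T_nx\|=2d(x,[0,rv_n])$, condition (Z) holds and $\Omega=\{0\}$. Finally, $\rho_n\to r$ and $x_{n+1}-y_n\to0$. Thus $\{x_n\}$ is weakly null while $\|x_n\|\to r>0$, and it has no convergent subsequence.
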